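\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Positive approximations of optimal order for fractional diffusion semigroups of SPD M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

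\begin{document}
\maketitle

\begin{abstract}
Best uniform rational approximation gives nonnegative approximations of $\cA^{-\alpha}$, $0<\alpha<1$, for symmetric positive definite (SPD) M-matrices $\cA$. The reason is a partial fraction expansion with positive coefficients. Such expansions cannot converge to $\exp(-tx^\alpha)$, the function which solves the time dependent problem. We show that positivity nevertheless costs very little. For every real rational function $r$ of degree $n$ and every $0<\eps<1/2$, there is a convex combination of the iterates of at most $n+C_\alpha\log(1/\eps)$ backward Euler steps for the \emph{local} heat equation, whose error exceeds that of $r$ by at most $\eps$ at every $x\ge0$. This scheme inherits positivity, the maximum principle and conservation of mass from the local problem.

Among the functions $e^{-\psi}$ with a nonzero Thorin--Bernstein exponent, this property holds if and only if $\limsup_{x\to\infty}x\psi'(x)/\psi(x)<1$. For $\exp(-x^\alpha)$ on the half-line, we prove that the best such scheme with $n$ steps and the best real rational function of degree $n$ have errors of the same exact order $\sqrt n\,e^{-2\pi\sqrt{\alpha n}}$. Finally, for matrices of condition number $\kappa$, one run of $O_\alpha(\log(1/\eps)\log(\kappa/\eps))$ steps serves all times and all orders $0<\beta\le1$ of the time derivative. Matrix errors are measured in the Euclidean norm.
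\end{abstract}

\section{Introduction}\label{s1}

Fractional powers of elliptic operators model diffusion with long jumps. The unknown is usually a concentration or a probability density, so a numerical method should keep it nonnegative and should not create or destroy mass. Let $\cA$ be an SPD M-matrix obtained by discretizing a second order elliptic operator, and let $0<\alpha<1$. The stationary problem is $\cA^\alpha\bu=\bff$, and the evolution problem is
\begin{equation}\label{evol}
\bu'(t)+\cA^\alpha\bu(t)=0,\quad \bu(0)=\bff,\qquad\text{that is,}\qquad \bu(t)=\exp(-t\cA^\alpha)\bff .
\end{equation}
The matrix $\cA^\alpha$ is dense. Most solvers therefore return $r(\cA)\bff$ for a rational function $r$, whose degree is the number of sparse shifted systems to be solved; see \cite{Hof,DHS}.

For the stationary problem, Harizanov and Margenov \cite{HM} proved that the diagonal best uniform rational approximation (BURA) of $x^{1-\alpha}$ leads to an approximation of $\cA^{-\alpha}$ of the form $\sum c_j(\cA+d_j\cI)^{-1}$ with $c_j,d_j\ge0$. It is entrywise nonnegative, and its error is governed by Stahl's theorem \cite{Stahl}. A variant with a mesh independent error bound is analyzed in \cite{HLMMP}. Thus the most accurate scalar approximation happens to be positive. Conservation of mass and the comparison with other methods are listed in \cite{HM} as open topics.

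This mechanism is not available for \eqref{evol}. If $r(x)=c_0+\sum c_j/(x+d_j)$ with $c_j,d_j\ge0$, then $xr(x)$ is nondecreasing, whereas $x\exp(-tx^\alpha)\to0$ as $x\to\infty$. Three approaches to \eqref{evol} are in common use.

\begin{itemize}
\item[\bf A1] Time stepping.

A one-step method is applied to \eqref{evol}, and the fractional power is replaced by a rational function in each step; see \cite{BRS} for a recent analysis. The backward Euler factor $(\cI+\tau\cA^\alpha)^{-1}$ is nonnegative, but accuracy $\eps$ takes of the order of $1/\eps$ steps. By the theorem of Bolley and Crouzeix \cite{BC}, a rational one-step method that preserves positivity for all positive semigroups and all step sizes has order at most one.

\item[\bf A2] Contour quadrature.

The Dunford--Taylor integral for $\exp(-t\cA^\alpha)$ is discretized \cite{BLP}. Convergence is faster than any power of the number of solves. The shifts and weights are complex, and the construction gives no control of the sign.

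\item[\bf A3] Rational Krylov and reduced basis methods.

These converge exponentially on a fixed spectral interval, and one set of real poles can serve many times and many fractional orders \cite{MR,DHS}. Here too the construction gives no control of the sign.
\end{itemize}

The question is how much accuracy has to be given up to obtain positivity. We study a restrictive class of positive schemes. One performs backward Euler steps for the local equation $\bv'+\cA\bv=0$ and averages the iterates:
\begin{equation}\label{scheme}
\bv_0=\bff,\qquad(\cI+\tau_j\cA)\bv_j=\bv_{j-1},\qquad
R(\cA)\bff=\sum_{j=0}^n p_j\bv_j ,
\end{equation}
where $\tau_j>0$, $p_j\ge0$ and $\sum p_j=1$. We call the rational function $R$ an \emph{Euler mean} of length $n$. For $\alpha=1$ the error of an Euler mean is at least $c/n$. For $\alpha<1$ we show that Euler means can compete with every rational method.

Our main result is Theorem~\ref{main}. Let $F(x)=\exp(-tx^\alpha)$. For every real rational function $r$ of degree $n$ and every $0<\eps<1/2$, it provides an Euler mean $R$ of length at most $n+C_\alpha\log(1/\eps)$ such that
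\begin{equation}\label{dom}
|F(x)-R(x)|\le|F(x)-r(x)|+\eps\qquad\text{for all }x\ge0 .
\end{equation}
Since \eqref{dom} is pointwise, the comparison holds for each individual matrix and initial vector, even if $r$ has been adapted to them. The logarithmic overhead is of optimal order. The theorem also determines all functions $F=e^{-\psi}$, with $\psi$ in the Thorin--Bernstein class, that have this property. For the stationary problem no overhead is needed (Corollary~\ref{stat}).

Theorem~\ref{rate} is an analogue, for \eqref{evol}, of the main theorem of \cite{HM}. On $[0,\infty)$, the best Euler mean of length $n$ and the best real rational function of degree $n$ both approximate $F$ with an error of exact order $\sqrt n\,e^{-2\pi\sqrt{\alpha n}}$. Root-exponential bounds without positivity go back, for $\alpha=1/2$, to \cite{FNR}. We have not found the exact order in the literature, even without the positivity constraint. Theorem~\ref{onerun} is a positive counterpart of A3: on a given spectral interval, one set of iterates $\bv_j$ serves all times and all time-fractional versions of \eqref{evol} of order at most one.

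Section~\ref{s2} collects the properties of Euler means, and Section~\ref{s3} treats Stieltjes functions. The main theorem is proved in Section~\ref{s4}. Section~\ref{s5} contains the sharp error estimates and Section~\ref{s6} the space-time fractional problems. We close with some remarks.

\section{SPD M-matrices and Euler means}\label{s2}

We call a real matrix \emph{admissible} if it is symmetric and positive semidefinite, with nonpositive off-diagonal entries. The nonsingular admissible matrices are the SPD M-matrices. Singular ones arise from Neumann problems and from graphs.

Let $\cR_n$ be the set of quotients of real polynomials of degree at most $n$. At a pole of $r$, an error $|F-r|$ is understood to be $+\infty$. For functions, $\|\cdot\|$ is the supremum norm on $[0,\infty)$. We put $w_\tau(x)=(1+\tau x)^{-1}$.

\begin{definition}
The set $\cB_n\subset\cR_n$ of Euler means of length $n$ consists of the functions
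\begin{equation}\label{euler}
R=\sum_{j=0}^np_j\,w_{\tau_1}\cdots w_{\tau_j},\qquad \tau_j>0,\quad p_j\ge0,\quad\sum_{j=0}^np_j=1 .
\end{equation}
\end{definition}

Each Euler mean is positive and nonincreasing on $[0,\infty)$, with $R(0)=1$. Clearly $\cB_n\subset\cB_{n+1}$.

\begin{proposition}\label{matrix}
Let $\cA$ be admissible and $R\in\cB_n$. Then $R(\cA)$ is doubly nonnegative, i.e., SPD and entrywise nonnegative. If $\cA\one\ge0$, then $R(\cA)\one\le\one$. If $\cA\one=0$, then $R(\cA)$ is doubly stochastic, so that \eqref{scheme} conserves the mass $\one^T\bff$.
\end{proposition}

\begin{proof}
The matrix $\cI+\tau\cA$ is an SPD M-matrix, so $w_\tau(\cA)$ is doubly nonnegative. Also $\one-w_\tau(\cA)\one=\tau w_\tau(\cA)\cA\one$. The stated properties pass to commuting products and to convex combinations.
\end{proof}

Euler means are the Laplace transforms of Coxian distributions. The next lemma is Cumani's canonical form \cite{Cum}. It rests on the identity
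\begin{equation}\label{split}
w_\sigma=w_\tau\Big(\frac\tau\sigma+\Big(1-\frac\tau\sigma\Big)w_\sigma\Big),\qquad0<\tau\le\sigma .
\end{equation}
A \emph{subproduct} of a product is obtained by deleting some, possibly all or none, of its factors.

\begin{lemma}\label{cumani}
Every convex combination of subproducts of $w_{\tau_1}\cdots w_{\tau_n}$ belongs to $\cB_n$. In particular, $\cB_m\cB_n\subset\cB_{m+n}$.
\end{lemma}

\begin{proof}
Order the steps increasingly. By \eqref{split}, each nonempty subproduct is $w_{\tau_1}$ times a convex combination of subproducts of $w_{\tau_2}\cdots w_{\tau_n}$. By induction, all subproducts have the form \eqref{euler} with these ordered steps.
\end{proof}

The following obstruction is a version of the variance bound of Aldous and Shepp \cite{AS}.

\begin{lemma}\label{concave}
If $R\in\cB_n$ and $\nu\ge n$, $\nu>0$, then $R^{-1/\nu}$ is concave on $[0,\infty)$.
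\end{lemma}

\begin{proof}
The functions $y_j=\prod_{i\le j}(1+\tau_ix)^{1/\nu}$ are concave, because the geometric mean is concave and $j\le\nu$. The power mean $(\sum p_jy_j^{-\nu})^{-1/\nu}$ is a concave nondecreasing function of $(y_j)$.
\end{proof}

\section{Positive approximations of Stieltjes functions}\label{s3}

A \emph{Stieltjes function} is a function of the form
\begin{equation}\label{stie}
S(x)=c_0+\int_{[0,\infty)}\frac{d\mu(u)}{x+u}=\int_{[0,1]}\frac{d\nu(v)}{1+v(x-1)},\qquad x>0,
\end{equation}
with $c_0\ge0$ and nonnegative measures $\mu,\nu$, where $\nu$ is finite. The two forms are related by $v=1/(1+u)$ and $\nu(\{0\})=c_0$. Let $\cS_n$ be the set of functions $c_0+\sum_{j=1}^nc_j/(x+d_j)$ with all $c_j,d_j\ge0$.

It is classical that best rational approximants of such functions come from Gaussian quadrature \cite{Gon}, \cite[Ch.~V]{Bra}. We obtain a pointwise statement by using the error of a competitor as the weight. The competitor may have poles on the positive axis.

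\begin{proposition}\label{stdom}
Let $S$ and $S^*$ be Stieltjes functions, possibly zero, and let $r\in\cR_n$. There is $s\in\cS_n$ such that
\[
|S-s|\le|S+S^*-r|\qquad\text{on }(0,\infty).
\]
\end{proposition}

\begin{proof}
If the support of $\mu$ has at most $n$ points, take $s=S$. Assume that it has more.

Let $\ell$ be the divided difference at points $0<x_0<\dots<x_{2m+1}$. It annihilates polynomials of degree at most $2m$, and its coefficients alternate in sign. For a real polynomial $q$ of degree at most $m$, division of $q(x)^2$ by $x+u$ gives
\begin{equation}\label{dd}
\ell(q^2S)=-\int\frac{q(-u)^2}{\prod_i(x_i+u)}\,d\mu(u)\le0 .
\end{equation}
The same holds for every Stieltjes function. For $S$ itself the inequality is strict if $q\ne0$ and $m\le n$.

Fix $\delta>0$ and $0<a<b$, where $a$ is not a pole of $r$. Put $e=|S+S^*-r|+\delta$, choose $M>S(a)+e(a)$, and let $\varrho=\min(e,M)$. This weight is positive and continuous. Let $s=P/Q\in\cR_n$, in lowest terms, minimize
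\[
E=\max_{[a,b]}|S-s|/\varrho ,
\]
and let $m$ be the degree of $s$, with $m=0$ for constants. By the existence and alternation theorems for weighted rational approximation \cite[Ch.~II]{Ach}, $s$ exists and $(S-s)/\varrho$ takes the values $\pm E$ alternately at $n+m+2$ points. So $S-s$ has at least $n+m+1$ zeros in $[a,b]$. It cannot have $2m+2$ zeros, since these would give $0=\ell(Q^2S-PQ)=\ell(Q^2S)<0$. Hence $E>0$ and $m=n$.

We next show that $s\in\cS_n$. Let $z_0,\dots,z_{2n}$ be zeros of $S-s$, and put $\Omega(v)=\prod_i(1+v(z_i-1))$, which is positive on $[0,1]$. Take the Gauss--Radau rule for $d\nu/\Omega$ with the fixed node $v_0=0$ and $n$ free nodes $v_j\in(0,1)$. Its weights $\omega_j$ are positive, and it is exact for the polynomials $\Omega(v)/(1+v(z_i-1))$. Therefore the measure $\sum\omega_j\Omega(v_j)\delta_{v_j}$ defines, through \eqref{stie}, an element of $\cS_n$ which agrees with $S$ at all $z_i$. Two elements of $\cR_n$ that agree at $2n+1$ points coincide, so $s\in\cS_n$.

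Suppose that $E>1$. Both $S$ and $s$ are nonnegative and nonincreasing, so
\[
|S-s|\le S(a)+Ee(a)<EM\qquad\text{on }[a,b].
\]
Thus $\varrho=e$ at the $2n+2$ alternation points, and $|S+S^*-r|<|S-s|$ there. At these points $r$ is finite, and $r-s-S^*$ has the sign of $S-s$. Let $q$ be the denominator of $r$ in lowest terms, and take $\ell$ at the alternation points. Then the numbers
\[
\ell\big(q^2(r-s-S^*)\big)=-\ell\big(q^2(s+S^*)\big)\qquad\text{and}\qquad \ell\big(Q^2(S-s)\big)=\ell(Q^2S)
\]
are nonzero and have the same sign. This contradicts \eqref{dd}. Hence $|S-s|\le e$ on $[a,b]$.

Finally, let $a\to0$, $b\to\infty$ and $\delta\to0$. The functions $s$ stay bounded at a fixed point which is not a pole of $r$. So their measures on $[0,1]$ have bounded mass, and a subsequence converges weakly. The limit is carried by $0$ and at most $n$ other points, and it defines the required function.
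\end{proof}

Since $x^{-\alpha}$ is a Stieltjes function, the case $S^*=0$ and the spectral theorem give the following.

\begin{corollary}\label{stat}
Let $0<\alpha<1$ and $r\in\cR_n$. There is $s\in\cS_n$ such that $s(\cA)\ge0$ entrywise and
\[
\|\cA^{-\alpha}\bff-s(\cA)\bff\|_2\le\|\cA^{-\alpha}\bff-r(\cA)\bff\|_2
\]
for every vector $\bff$ and every SPD M-matrix $\cA$ for which $r(\cA)$ is defined.
\end{corollary}

In particular, each variant of BURA considered in \cite{HM}, positive or not, is matched by a positive approximation of the same degree. For conservation of mass we need a normalized version.

\begin{corollary}\label{norm}
Let $S$ be a Stieltjes function with $S(0)=S(0+)=1$, let $r\in\cR_n$ and $\eps>0$. There is $s\in\cB_{n+2}$ with $|S-s|\le|S-r|+\eps$ on $[0,\infty)$.
\end{corollary}

\begin{proof}
Take $s_1\in\cS_n$ with $|S-s_1|\le|S-r|$, and put $r_\delta=(\delta^2+x^2s_1)/(\delta^2+x^2)\in\cR_{n+2}$. Then $r_\delta(0+)=1$ and
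\[
|S-r_\delta|\le|S-s_1|+\frac{\delta^2}{\delta^2+x^2}\,|S-1| .
\]
The last term is uniformly less than $\eps$ for small $\delta$. Apply Proposition~\ref{stdom} to $r_\delta$. The resulting $s\in\cS_{n+2}$ satisfies $s(0+)=1$. So it is a convex combination of $1$ and at most $n+2$ functions $w_\tau$, and Lemma~\ref{cumani} applies.
\end{proof}

\section{Analysis of positive approximations of fractional diffusion semigroups}\label{s4}

We consider $F=e^{-\psi}$, where $\psi\not\equiv0$ is a \emph{Thorin--Bernstein function} vanishing at the origin \cite[Ch.~8]{SSV}. This means that
\begin{equation}\label{thorin}
\psi(x)=b_0x+\int_0^\infty\frac{x\,U(u)}{u(u+x)}\,du<\infty,
\end{equation}
where $b_0\ge0$ and $U$ is nonnegative, nondecreasing and right-continuous. Such a $\psi$ is concave, increasing and unbounded. The function $\psi=x^\alpha$, $0<\alpha<1$, corresponds to $b_0=0$ and
\begin{equation}\label{Ualpha}
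U(u)=\pi^{-1}\sin(\pi\alpha)\,u^\alpha .
\end{equation}
The decisive condition is
\begin{equation}\label{index}
\limsup_{x\to\infty}\frac{x\psi'(x)}{\psi(x)}<1 .
\end{equation}
It holds for $x^\alpha$, for the tempered powers $(x+c)^\alpha-c^\alpha$, for $\log(1+x)$, and for finite positive combinations of these. It fails for $\psi=x$.

We need three lemmas. The first is a known factorization from the theory of bell-shaped densities; see Simon \cite{Sim} for stable laws and Kwa\'snicki \cite{Kwa} for a general setting.

\begin{lemma}\label{factor}
Let $0<\lambda_1\le\lambda_2\le\dots$ be the sequence, possibly finite or empty, whose counting function is $N(u)=\lfloor U(u)\rfloor$. Then
\[
F(x)=e^{-b_0x}\,\Pi(x)\,S(x),\qquad\Pi(x)=\prod_j(1+x/\lambda_j)^{-1},
\]
where $S$ is a Stieltjes function with $S(0+)=1$ and $-xS'(x)/S(x)\le1$.
\end{lemma}

\begin{proof}
Write $U=N+\xi$ with $0\le\xi<1$. The contribution of $N$ to \eqref{thorin} is $\sum_j\log(1+x/\lambda_j)$. What remains is
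\[
\log S(x)=\int_0^\infty\Big(\frac1{u+x}-\frac1u\Big)\xi(u)\,du .
\]
So $S$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$, and $-\arg x\le\arg S(x)\le0$ in the upper half-plane. A function with the first two properties and with nonpositive imaginary part in the upper half-plane is a Stieltjes function \cite[Ch.~7]{SSV}. The other assertions follow from the displayed formula.
\end{proof}

The product $\Pi$ is in general an infinite sequence of Euler steps. Its tail acts almost as a time delay $e^{-hx}$, which by itself is badly approximated by Euler means. The next lemma is the central step. It shows that the first $J$ factors absorb such a delay with an exponentially small error.

\begin{lemma}\label{delay}
Let $J\ge1$, $0<\lambda_1\le\dots\le\lambda_J<1/\theta$, and $\Pi_J=\prod_{j\le J}w_{1/\lambda_j}$. Let $T$ be the Laplace transform of a nonnegative measure of mass at most one on $[0,J\theta]$. There is a nonnegative linear combination $V$ of subproducts of $\Pi_Jw_\theta^{4J}$ such that
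\[
\|\Pi_JT-V\|\le\prod_{j=1}^J(120\,\theta\lambda_j).
\]
\end{lemma}

\begin{proof}
The construction will be linear in $T$, so it suffices to treat $T(x)=e^{-\sigma\theta x}$ with $0\le\sigma\le J$. Put $y=1+\theta x$ and
\[
g(x)=T(x)(1+\theta x)^{4J}=G(y),\qquad G(y)=e^{-\sigma(y-1)}y^{4J}.
\]
Differentiating $yG'=(4J-\sigma y)G$, we get
\[
yG^{(k+1)}=(4J-k-\sigma y)G^{(k)}-k\sigma G^{(k-1)} .
\]
We claim that $G^{(k+1)}\ge JG^{(k)}>0$ for $0<y\le1$ and $0\le k\le J$. This is clear for $k=0$. If it holds for $k-1$, then $k\sigma G^{(k-1)}\le JG^{(k)}$, and hence $yG^{(k+1)}\ge(4J-3J)G^{(k)}$. This proves the claim. Consequently the divided differences $a_k=g[-\lambda_1,\dots,-\lambda_{k+1}]$, $0\le k<J$, are positive.

Newton's interpolation formula reads
\[
g(x)=\sum_{k=0}^{J-1}a_k\prod_{j\le k}(x+\lambda_j)+g[-\lambda_1,\dots,-\lambda_J,x]\prod_{j\le J}(x+\lambda_j).
\]
Multiply it by $\Pi_Jw_\theta^{4J}$. The left side becomes $\Pi_JT$, and the sum becomes a function $V$ of the required form. For $x\ge0$ the remainder becomes
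\[
(1+\theta x)^{-4J}\,\frac{G^{(J)}(y_*)}{J!}\prod_{j\le J}\theta\lambda_j\qquad\text{for some }0<y_*\le1+\theta x .
\]
Cauchy's estimate on the circle of radius one about $y_*$ gives
\[
|G^{(J)}(y_*)|/J!\le e^{2J}(2+\theta x)^{4J}\le(16e^2)^J(1+\theta x)^{4J}.
\]
It remains to note that $16e^2<120$.
\end{proof}

\begin{lemma}\label{product}
Assume \eqref{index}. Then $b_0=0$, and for each $0<\eps<1/2$ there is $W\in\cB_m$ with $m\le C\log(1/\eps)$ and $\|\Pi-W\|\le\eps$. The constant $C$ depends only on $\psi$.
\end{lemma}

\begin{proof}
Condition \eqref{index} implies $\psi(x)=o(x)$, so $b_0=0$. If $U$ is bounded, the product is finite and we take $W=\Pi$. Otherwise
\[
x\psi'(x)=\int_0^\infty\frac{U(xv)}{(1+v)^2}\,dv\longrightarrow\infty ,
\]
while $-\log S(x)=O(\log x)$. Hence the concave function
\[
\phi(x)=-\log\Pi(x)=\int_0^\infty\frac{x\,N(u)}{u(u+x)}\,du
\]
satisfies $\phi\sim\psi$ at infinity, and $\phi'\le\psi'$. So there is $a\in(0,1)$ such that $x^{-a}\phi(x)$ is nonincreasing for large $x$. Note also that $N(u)\le\phi(u)/\log2\le2\phi(u)$.

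Let $L$ be large. Define $Z$ by $\phi(Z)=L$, and put $\gamma=480L/Z$, which tends to zero as $L\to\infty$. Then $N(\lambda_1)\ge\gamma\lambda_1$. For $u\ge Z$, concavity gives $N(u)\le2uL/Z<\gamma u$. As $N$ is nondecreasing, there is a largest $Y$ with $N(Y)\ge\gamma Y$, and $\lambda_1\le Y<Z$. Put
\[
J=N(Y),\qquad\theta=\frac1{120Y},\qquad D=\sum_{j\le J}\log\frac Y{\lambda_j}=\int_0^Y\frac{N(u)}u\,du .
\]
Then $J\theta\ge4L/Z$, and the error bound in Lemma~\ref{delay} equals $e^{-D}$.

To bound $D$ from below, fix $0<\delta<1$ and split the integral for $\phi(\delta Z)$ at $Y$ and $Z$. On $(Y,Z)$ we have $N(u)<\gamma u$. On $(Z,\infty)$ the integrand is at most $2\delta$ times that of $\phi(Z)$. For large $L$ this yields
\[
\delta^aL\le\phi(\delta Z)\le D+480L\delta\log(1+1/\delta)+2\delta L .
\]
Since $a<1$, a sufficiently small fixed $\delta$ gives $D\ge cL$ with $c=\delta^a/2$.

The tail $\prod_{\lambda_j>Z}w_{1/\lambda_j}$ is the Laplace transform of a sum $X$ of independent exponential random variables with rates $\lambda_j>Z$. Since $(1-v/2)^{-1}\le1+v$ for $0\le v\le1$,
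\[
\mathbb E\,e^{ZX/2}=\prod_{\lambda_j>Z}\Big(1-\frac Z{2\lambda_j}\Big)^{-1}\le e^{L},
\qquad\text{so}\qquad\mathbb P(X>4L/Z)\le e^{-L}.
\]
Thus the tail is within $e^{-L}$ of $T(x)=\mathbb E\,[e^{-xX};\,X\le4L/Z]$. Apply Lemma~\ref{delay} to this $T$, and multiply the result by the factors with $Y<\lambda_j\le Z$. We obtain a nonnegative combination $V$ of subproducts of a product of $N(Z)+4J\le10L$ factors, with
\[
\|\Pi-V\|\le\eta:=e^{-L}+e^{-cL}.
\]
By Lemma~\ref{cumani}, $W=V/V(0)$ is an Euler mean of length at most $10L$. Moreover $\|W-V\|=|1-V(0)|\le\eta$. Taking for $L$ a large multiple of $\log(1/\eps)$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\psi\not\equiv0$ be of the form \eqref{thorin}, and let $F=e^{-\psi}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\limsup_{x\to\infty}x\psi'(x)/\psi(x)<1$.
\item[(b)] There is $C>0$ such that for all $n\ge0$, $r\in\cR_n$ and $0<\eps<1/2$, some Euler mean $R$ of length at most $n+C\log(1/\eps)$ satisfies
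\[
|F(x)-R(x)|\le|F(x)-r(x)|+\eps\qquad\text{for all }x\ge0 .
\]
\end{itemize}
For $\psi=tx^\alpha$ with $0<\alpha<1$ and $t>0$, statement (b) holds with $C$ depending only on $\alpha$.
\end{theorem}

\begin{proof}
Assume (a). Write $F=\Pi S$, and take $W\in\cB_m$ from Lemma~\ref{product} with $\|\Pi-W\|\le\eps/3$. Since $0<S\le1$, we have $\|F-WS\|\le\eps/3$. Corollary~\ref{norm}, applied to $r/W\in\cR_{n+m}$, gives $s\in\cB_{n+m+2}$ with $|S-s|\le|S-r/W|+\eps/3$. By Lemma~\ref{cumani}, $R=Ws$ belongs to $\cB_{n+2m+2}$. As $0<W\le1$,
\[
|F-R|\le\frac\eps3+W|S-s|\le\frac{2\eps}3+|WS-r|\le\eps+|F-r| .
\]
This proves (b). The last assertion of the theorem follows because $\cR_n$ and $\cB_n$ are invariant under dilations of $x$.

Assume (b). For large $x$ put $L=\psi(x)$ and $\eps=e^{-2L}$. Let $r$ be the linear polynomial that interpolates $F$ at $x/2$ and $x$. Then (b) gives an Euler mean $R$ of length at most $1+2CL\le\nu:=3CL$, with $R=F\cdot(1+O(e^{-L}))$ at both points. By Lemma~\ref{concave},
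\[
2R(x/2)^{-1/\nu}\ge1+R(x)^{-1/\nu}.
\]
Letting $x\to\infty$, we obtain
\begin{equation}\label{necess}
\liminf_{x\to\infty}\frac{\psi(x/2)}{\psi(x)}\ge\chi(C):=3C\log\frac{1+e^{1/(3C)}}2>\frac12 .
\end{equation}
Concavity of $\psi$ gives $x\psi'(x)\le2(\psi(x)-\psi(x/2))$. So the upper limit in (a) is at most $2(1-\chi(C))<1$.
\end{proof}

\begin{remark}
For $\psi=x^\alpha$ the overhead in (b) cannot be replaced by $o(\log(1/\eps))$. Indeed, the proof of \eqref{necess} uses only small $\eps$. It would then give $2^{-\alpha}\ge\chi(C)$ for every $C>0$, whereas $\chi(C)\to1$ as $C\to0$. Since $\chi(C)>1/2$ for every $C$, the best constant in (b) also tends to infinity as $\alpha\to1$.
\end{remark}

\begin{remark}
For classical diffusion, every $R\in\cB_n$, $n\ge1$, has $\|e^{-x}-R\|\ge c/n$. Indeed, $1+R(2)^{-1/n}-2R(1)^{-1/n}\le0$ by Lemma~\ref{concave}. For $e^{-x}$ this expression is at least $n^{-2}$, and a small uniform perturbation of size $\eta$ changes it by $O(\eta/n)$.
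\end{remark}

\section{Sharp error estimates}\label{s5}

In this section $F(x)=\exp(-x^\alpha)$ with $0<\alpha<1$, and $U$ is given by \eqref{Ualpha}, so that $U(\lambda_j)=j$. All constants depend only on $\alpha$. We use Stahl's theorem \cite{Stahl}:
\begin{equation}\label{stahl}
\lim_{k\to\infty}e^{2\pi\sqrt{\alpha k}}\min_{r\in\cR_k}\max_{0\le x\le1}|x^\alpha-r(x)|=4^{1+\alpha}\sin\pi\alpha .
\end{equation}
The jump of $F$ across the negative axis changes sign infinitely often. The next lemma removes the relevant sign changes by a rational factor, after which $F$ can be compared with $x^\alpha$.

\begin{lemma}\label{compare}
Let $J\ge1$ be an integer, define $\Lambda$ by $U(\Lambda)=J+\frac12$, and let $\Delta_k(G)$ be the uniform distance from $G$ to $\cR_k$ on $[0,\Lambda/2]$. There is an integer $C$ such that, for all $J$ and $k$,
\[
\Delta_{k+CJ}(F)\le C\big(\Delta_k(x^\alpha)+e^{-J}\big),\qquad
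\Delta_{k+CJ}(x^\alpha)\le C\big(\Delta_k(F)+e^{-J}\big).
\]
\end{lemma}

\begin{proof}
With a positive integer $K=K(\alpha)$ to be chosen, put
\[
H(x)=\prod_{j=1}^J\frac{\lambda_j-x}{\lambda_j+x}\,B_j(x)^K,\qquad
B_j(x)=\frac{\lambda_j^2-\lambda_jx+x^2}{\lambda_j^2+\lambda_jx+x^2}.
\]
All factors have modulus at most one on the positive axis and at least one on the negative axis. Consider
\[
G_0=-x^\alpha,\qquad G_+=FH,\qquad G_-=F/H .
\]
Their jump densities $\omega_*(u)=-\pi^{-1}\operatorname{Im}G_*(-u+i0)$, $*\in\{0,+,-\}$, are
\[
\omega_0(u)=U(u),\qquad\omega_\pm(u)=\pi^{-1}e^{-u^\alpha\cos\pi\alpha}\sin(\pi U(u))\,H(-u)^{\pm1}.
\]
We first show that
\begin{equation}\label{dens}
0\le\omega_-\le C\omega_0,\qquad\omega_+\ge c\,\omega_0\qquad\text{on }(0,\Lambda).
\end{equation}
On this interval $H(-u)$ and $\sin\pi U(u)$ have the same sign. At least $U(u)/2-1$ indices $j\le J$ satisfy $U(u)/2\le j\le U(u)$. For these, $2^{-1/\alpha}\le\lambda_j/u\le1$, and hence $B_j(-u)\ge1+2^{1-1/\alpha}$. We can therefore fix $K$ so that $\prod_jB_j(-u)^K\ge c\,e^{u^\alpha}$. This gives the bound for $\omega_-$, and also
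\[
\omega_+(u)\ge c\,|\sin\pi U(u)|\prod_{j\le J}\frac{\lambda_j+u}{|\lambda_j-u|}.
\]
If $U(u)\le1/2$, then $\sin\pi U(u)\ge2U(u)$. Otherwise choose $1\le j\le J$ with $|U(u)-j|\le1/2$. Then $|\sin\pi U(u)|\ge2|U(u)-j|$, and Bernoulli's inequality gives
\[
\frac{|\lambda_j-u|}{\lambda_j+u}\le1-\Big(\frac{\min(j,U(u))}{\max(j,U(u))}\Big)^{1/\alpha}\le\frac{|U(u)-j|}{\alpha\,U(u)} .
\]
This proves \eqref{dens}.

The zeros and poles of the $j$th factor of $H$ have modulus $\lambda_j\le j\Lambda/(J+\frac12)$. So on the circle $|z|=\Lambda$,
\[
|H(z)|^{\pm1}\le\prod_{j\le J}\Big(\frac{2J+1}{J+\frac12-j}\Big)^{2K+1}\le\Big(\frac{(6J)^J}{J!}\Big)^{2K+1}\le e^{CJ}.
\]
Since $\Lambda^\alpha\le CJ$, all three functions $G_*$ are bounded by $e^{CJ}$ on this circle.

Let $P_*$ be the sum of the principal parts of $G_*$ at its poles. It is a real rational function of degree at most $(2K+1)J$. The simple poles $-\lambda_j$ of $G_+$ lie on the cut. Their residues from above and from below agree, because $F(-\lambda_j\pm i0)$ is real. Thus $G_*-P_*$ is holomorphic in the disc $|z|<\Lambda$ slit along the negative axis, and continuous up to both sides of the slit. Also $P_*(z)/(z-x)=O(z^{-2})$ has zero integral over the circle. Cauchy's formula gives
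\[
G_*(x)-P_*(x)=M_*(x)+\frac1{2\pi i}\int_{|z|=\Lambda}\frac{G_*(z)}{z-x}\,dz,\qquad
M_*(x)=\int_0^\Lambda\frac{\omega_*(u)}{x+u}\,du .
\]
The coefficient of $x^l$ in the Taylor series of the contour integral is real and bounded by $e^{CJ}\Lambda^{-l}$. Truncate this series after $O(J)$ terms. We obtain an integer $d$ with $\deg H\le d\le CJ$, and functions $r_*\in\cR_d$, such that away from the poles
\[
|G_*-M_*-r_*|\le e^{-J}\qquad\text{on }[0,\Lambda/2].
\]

By Proposition~\ref{stdom}, $\Delta_k(S)\le\Delta_k(S+S^*)$ for bounded Stieltjes functions $S,S^*$. Hence \eqref{dens} implies $\Delta_k(M_-)\le C\Delta_k(M_0)$ and $\Delta_k(M_0)\le C\Delta_k(M_+)$ for all $k$. Using $F=HG_-$, $G_+=HF$, and $|H|\le1$ on the positive axis, we conclude that
\begin{align*}
\Delta_{k+3d}(F)&\le\Delta_{k+d}(M_-)+e^{-J}\le C\Delta_{k+d}(M_0)+e^{-J}\le C'\big(\Delta_k(x^\alpha)+e^{-J}\big),\\
\Delta_{k+3d}(x^\alpha)&\le\Delta_{k+2d}(M_0)+e^{-J}\le C\Delta_{k+2d}(M_+)+e^{-J}\le C'\big(\Delta_k(F)+e^{-J}\big).\qedhere
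\end{align*}
\end{proof}

\begin{theorem}\label{rate}
Let $0<\alpha<1$, and put
\[
E_n=\inf_{r\in\cR_n}\|e^{-x^\alpha}-r\|,\qquad E_n^+=\inf_{R\in\cB_n}\|e^{-x^\alpha}-R\| .
\]
There are $c_\alpha,C_\alpha>0$ such that, for all $n\ge1$,
\[
c_\alpha\sqrt n\,e^{-2\pi\sqrt{\alpha n}}\le E_n\le E_n^+\le C_\alpha\sqrt n\,e^{-2\pi\sqrt{\alpha n}} .
\]
\end{theorem}

\begin{proof}
Since $E_n$ is nonincreasing and $E_n\le E_n^+\le1$, it suffices to consider large $n$. Put $\eps_n=\sqrt n\,e^{-2\pi\sqrt{\alpha n}}$, and take $J=\lceil7\sqrt n\,\rceil$ in Lemma~\ref{compare}. Then $e^{-J}=o(\eps_n)$ and $J\le(\Lambda/2)^\alpha\le CJ$. By \eqref{stahl} and scaling, $\Delta_k(x^\alpha)$ is of exact order $\eps_n$ whenever $k=n+O(\sqrt n)$. The second inequality of the lemma now gives $E_n\ge\Delta_n(F)\ge c\eps_n$.

For the upper bound, let $C_1$ be an integer constant in Theorem~\ref{main}(b). The first inequality of the lemma gives $r\in\cR_{n-C_1J}$ with $|F-r|\le C\eps_n$ on $[0,\Lambda/2]$. Theorem~\ref{main} with $\eps=e^{-J}$ turns it into $R\in\cB_n$ with $|F-R|\le C'\eps_n$ on the same interval. Both $F$ and $R$ are positive and nonincreasing, and $F(\Lambda/2)\le e^{-J}$. So $|F-R|\le e^{-J}+C'\eps_n$ for $x\ge\Lambda/2$ as well.
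\end{proof}

We restate the two theorems for the evolution problem.

\begin{corollary}\label{cormat}
Let $0<\alpha<1$ and $t>0$, let $\cA$ be admissible, and let $\bu=\exp(-t\cA^\alpha)\bff$.
\begin{itemize}
\item[(a)] For every $n\ge1$ there is a scheme \eqref{scheme} with $n$ steps, independent of $\cA$ and $\bff$, such that
\[
\|\bu-R(\cA)\bff\|_2\le C_\alpha\sqrt n\,e^{-2\pi\sqrt{\alpha n}}\,\|\bff\|_2 .
\]
No function in $\cR_n$ satisfies, for all $\cA$ and $\bff$, a bound that is better by more than a factor depending on $\alpha$.
\item[(b)] Let $r\in\cR_n$ have no pole in the spectrum of $\cA$. It may depend on $\cA$, $\bff$ and $t$. For $0<\eps<1/2$ there is a scheme \eqref{scheme} with at most $n+C_\alpha\log(1/\eps)$ steps such that
\[
\|\bu-R(\cA)\bff\|_2\le\|\bu-r(\cA)\bff\|_2+\eps\|\bff\|_2 .
\]
\end{itemize}
In both cases $R(\cA)$ has the properties listed in Proposition~\ref{matrix}.
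\end{corollary}

\begin{proof}
Rescale $x$, expand $\bff$ in eigenvectors of $\cA$, and apply Theorems~\ref{rate} and~\ref{main}. For the optimality in (a), note that every $x\ge0$ is an eigenvalue of an admissible matrix.
\end{proof}

Thus the number of solves needed for accuracy $\eps$, uniformly in $\cA$, is
\[
\frac{\big(\log(1/\eps)+\log\log(1/\eps)\big)^2}{4\pi^2\alpha}+O_\alpha\big(\log(1/\eps)\big),\qquad\eps\to0,
\]
whether or not positivity and conservation of mass are required.

\section{One run for space-time fractional problems}\label{s6}

So far the steps $\tau_j$ depend on $t$. We now fix the steps and vary only the weights. The result is a discrete form of Bochner's subordination formula \cite{SSV}, which expresses fractional diffusion as an average of ordinary diffusion over time.

\begin{theorem}\label{onerun}
Let $0<\alpha<1$, $0<\eps<1/2$, $0<a\le b$ and $\kappa=b/a$. There are steps $\tau_1,\dots,\tau_n$, taking at most $C_\alpha\log(\kappa/\eps)$ different values, each at most $C_\alpha\log(1/\eps)$ times, with the following property. If $g$ is the Laplace transform of any probability measure on $[0,\infty)$, then some Euler mean $R$ with these steps satisfies
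\[
|g(x^\alpha)-R(x)|\le\eps\qquad\text{for }x\in\{0\}\cup[a,b].
\]
\end{theorem}

\begin{proof}
At $x=0$ the error vanishes. By Lemmas~\ref{factor} and~\ref{product}, $e^{-x^\alpha}$ is uniformly within $\eps/4$ of $WS$, where $W$ is an Euler mean of length $O(\log(1/\eps))$. Since $S(0+)=1$, the function $S$ is an average of functions $w_\sigma$, $\sigma\ge0$, with respect to a probability measure. So $WS$ is an average of products of at most $m\le C_\alpha\log(1/\eps)$ factors $w_\sigma$. Dilating and averaging again, we see that $g(x^\alpha)$ is also within $\eps/4$ of such an average. The Euler means with given steps form a compact convex set. It therefore suffices to approximate each product within $3\eps/4$ on $[a,b]$.

Let $\tau_*=\eps/(4mb)$, and let $B$ be the least integer with $4^m(3/4)^B\le\eps/4$. Use blocks of $B$ steps of size $2^l\tau_*$, $l=0,1,\dots$, and end with the first block in which $2^l\tau_*\ge1/a$. These steps obey the stated bounds. Put $e_j=w_{\tau_1}\cdots w_{\tau_j}$. Then $e_n\le2^{-B}\le\eps/4$ on $[a,b]$.

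Consider a product of at most $m$ factors $w_\sigma$. Deleting those with $\sigma<\tau_*$ changes it by at most $m\tau_*b=\eps/4$ on $[a,b]$. Let $\Sigma_0$ be the list of the remaining parameters. Define random lists $\Sigma_j$ by means of independent uniform variables $\zeta_j\in[0,1]$, as follows.
\begin{itemize}
\item If $\Sigma_j$ is empty or $j=n$, stop.
\item Otherwise let $\sigma$ be the least element of $\Sigma_j$. If $\sigma<\tau_{j+1}$, stop and declare failure.
\item Otherwise form $\Sigma_{j+1}$ by removing one copy of $\sigma$ if $\zeta_{j+1}\le\tau_{j+1}/\sigma$, and by keeping the list unchanged if not.
\end{itemize}
By \eqref{split}, $e_j(x)\prod_{\sigma\in\Sigma_j}w_\sigma(x)$ is a martingale up to the stopping index $\iota$. Hence
\[
\prod_{\sigma\in\Sigma_0}w_\sigma=\mathbb E\Big[e_\iota\prod_{\sigma\in\Sigma_\iota}w_\sigma\Big].
\]
The function $R=\mathbb E\,e_\iota$ is an Euler mean with the prescribed steps. It differs from the left side by at most $e_n+\mathbb P(\text{failure})$.

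The least element of the list never decreases. So failure can occur only at the end of a block $l$, and only if an element of $[2^l\tau_*,2^{l+1}\tau_*)$ survives that block. At most $m$ values of $l$ are possible. Throughout such a block the removal threshold exceeds $1/2$, and fewer than $m$ removals take place. Thus the number $X$ of indices in the block with $\zeta_j\le1/2$ is less than $m$. Since $\mathbb P(X<m)\le2^m\,\mathbb E\,2^{-X}=2^m(3/4)^B$, the probability of failure is at most $m2^m(3/4)^B\le\eps/4$.
\end{proof}

As an example, let $\cA$ be admissible with its nonzero eigenvalues in $[a,b]$, and consider
\[
\partial_t^\beta\bu+\cA^\gamma\bu=0,\qquad\bu(0)=\bff,\qquad0<\beta\le1,\quad0<\gamma\le\alpha<1,
\]
with the Caputo derivative in time. The solution is $E_{\beta,1}(-t^\beta\cA^\gamma)\bff$, where $E_{\beta,1}$ is the Mittag-Leffler function. The function $g(y)=E_{\beta,1}(-t^\beta y^{\gamma/\alpha})$ is completely monotone with $g(0)=1$ \cite[Lemma~2]{DHS}, so it is the Laplace transform of a probability measure. Hence one run of \eqref{scheme} suffices for all $t\ge0$, $\beta$ and $\gamma$. Each solution lies within $\eps\|\bff\|_2$ of the convex hull of $\bv_0,\dots,\bv_n$, and only $O_\alpha(\log(\kappa/\eps))$ different SPD M-matrices have to be factored.

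\section{Concluding remarks}\label{s7}

For $\exp(-t\cA^\alpha)$ with fixed $\alpha<1$, the requirements of positivity and conservation of mass change the optimal uniform error by at most a constant factor. Any real rational method can be replaced, up to a tolerance $\eps$, by a scheme with these properties that uses $O(\log(1/\eps))$ additional solves. In the factorization $R=Ws$ of Theorem~\ref{main}, only the $O(\log(1/\eps))$ steps of $W$ are sequential. The partial fractions of $s$ can be evaluated in parallel, as in the BURA method.

The constants in our proofs are far from optimal, and we have not tested the schemes numerically. An efficient computation of the best Euler mean of moderate length would be needed in practice. We do not know whether $E_n^+/E_n$ converges, or whether it tends to one. The necessity part of Theorem~\ref{main} concerns Euler means only. The larger class of completely monotone rational functions behaves differently when $\alpha=1$; see \cite{BP} for the corresponding variance problem. It also remains open whether the pointwise comparison extends to all the Mittag-Leffler functions of Section~\ref{s6}.

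\begin{thebibliography}{99}\small

\bibitem{Ach} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, New York, 1956.

\bibitem{AS} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Comm. Statist. Stochastic Models}, 3:467--473, 1987.

\bibitem{BP} M.~L. Battagliola and O.~Peralta. Least-variable harmonic matrix-exponential distributions. arXiv:2609.14612, 2026.

\bibitem{BRS} D.~Bolin, L.~Riera-Segura, and A.~B. Simas. Rational approximation of fractional diffusion on metric graphs. arXiv:2608.01932, 2026.

\bibitem{BC} C.~Bolley and M.~Crouzeix. Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques. \emph{RAIRO Anal. Num\'er.}, 12:237--245, 1978.

\bibitem{BLP} A.~Bonito, W.~Lei, and J.~E. Pasciak. The approximation of parabolic equations involving fractional powers of elliptic operators. \emph{J. Comput. Appl. Math.}, 315:32--48, 2017.

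\bibitem{Bra} D.~Braess. \emph{Nonlinear Approximation Theory}. Springer, Berlin, 1986.

\bibitem{Cum} A.~Cumani. On the canonical representation of homogeneous Markov processes modelling failure-time distributions. \emph{Microelectron. Reliab.}, 22:583--602, 1982.

\bibitem{DHS} T.~Danczul, C.~Hofreither, and J.~Sch\"oberl. A unified rational Krylov method for elliptic and parabolic fractional diffusion problems. arXiv:2103.13068, 2021.

\bibitem{FNR} G.~Freud, D.~J. Newman, and A.~R. Reddy. Rational approximation to $e^{-|x|}$ on the whole real line. \emph{Quart. J. Math. Oxford}, 28:117--122, 1977.

\bibitem{Gon} A.~A. Gonchar. On the speed of rational approximation of some analytic functions. \emph{Mat. Sb.}, 105(147):147--163, 1978.

\bibitem{HLMMP} S.~Harizanov, R.~Lazarov, P.~Marinov, S.~Margenov, and J.~Pasciak. Analysis of numerical methods for spectral fractional elliptic equations based on the best uniform rational approximation. arXiv:1905.08155, 2019.

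\bibitem{HM} S.~Harizanov and S.~Margenov. Positive approximations of the inverse of fractional powers of SPD M-matrices. arXiv:1706.07620, 2017.

\bibitem{Hof} C.~Hofreither. A unified view of some numerical methods for fractional diffusion. \emph{Comput. Math. Appl.}, 80:332--350, 2020.

\bibitem{Kwa} M.~Kwa\'snicki. A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.}, 373:2255--2280, 2020.

\bibitem{MR} S.~Massei and L.~Robol. Rational Krylov for Stieltjes matrix functions: convergence and pole selection. arXiv:1908.02032, 2019.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}, 2nd edition. De Gruyter, Berlin, 2012.

\bibitem{Sim} T.~Simon. Positive stable densities and the bell-shape. \emph{Proc. Amer. Math. Soc.}, 143:885--895, 2015.

\bibitem{Stahl} H.~R. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.}, 190:241--306, 2003.

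\end{thebibliography}
\end{document}
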